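# Safe Multi-Task Learning Is All or Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-task learner is *safe* if its expected loss, averaged over the tasks, never exceeds that of its single-task counterpart. Existing guarantees either leave a positive slack or concern special parametric families. We determine when exact safety leaves room for sharing. We work with the cross-entropy loss, an arbitrary family of tasks with positive densities, and an arbitrary single-task learner that satisfies a moment bound. First, safe sharing is all or nothing. Either every safe learner coincides with the single-task learner, or safe learners asymptotically obtain the whole gain that can be learned from many tasks. Second, the single-task learner alone decides which case occurs. Retrain it repeatedly on examples that it generates itself, and let $d$ be the polynomial decay exponent of the return probabilities of this chain. Safe sharing is impossible if and only if the learner is a limit of Bayesian learners and $d=0$. For a limit of Bayesian learners, $k$ tasks suffice when $kd>1$ and do not suffice when $kd<1$. This gives a criterion for Stein's phenomenon in prediction that needs no parametric structure.

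## 1 Introduction

Multi-Task Learning (MTL) [4] trains several tasks together so that each can profit from the data of the others. When the tasks are unrelated, the result may be worse than training them separately. Yue et al. [28] call this *negative sharing*, and they call a method *safe* if negative sharing does not occur.

They regard safety as a basic requirement, but they prove only relaxations of it. Their gated model is safe in training loss, and it is safe in expected loss up to a slack of order $n^{-1/2}$, where $n$ is the sample size per task. This slack is as large as their bound on the estimation error that sharing is meant to reduce. Two questions therefore remain. Can a learner share information and be exactly safe? If it can, how much of the benefit must it give up?

Classical results show that the first question is delicate. For normal means, safe sharing becomes possible with three tasks [26]. On a finite sample space, it is never possible against an admissible learner [13]. To our knowledge, no criterion covers general learners and general families of tasks.

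This paper answers both questions for the cross-entropy loss. The main observation is simple. Replacing one training example by a fresh real example leaves the distribution of the training set unchanged. Replacing it by an example drawn from the learner's own prediction may make the training set drift. Such a drift is an error whatever the true task is, so tilting the prediction against it is safe. A drift that is too weak to exploit in one task can become exploitable in several. We prove that, for a limit of Bayesian learners, safe sharing is impossible without it.

Our contributions are as follows.

- We prove an all-or-nothing law. Any safe departure from the single-task learner, however small, can be used to make every asymptotically safe method exactly safe, with no asymptotic loss of gain (Theorem 1).
- We characterize the single-task learners that admit such a departure, and we determine the number of tasks needed to within one (Theorems 2 and 3, Corollary 1).
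- We show that, against an admissible learner, the improvement requires both averaging over tasks and undirected sharing (Theorem 4).

## 2 Related Work

Recent MTL theory studies safety at the level of rates. Duan and Wang [8] and Kim [18] give estimators that exploit related tasks and otherwise keep the single-task rate, up to constant or logarithmic factors. Hanneke and Xu [14] prove limits on adaptation. Compound decision theory [23] compares learners as the number of tasks grows, and Chen and Lei [6] recently developed it for binomial data. These results do not decide when the slack can be zero.

Exact domination has been studied family by family. Brown [2] related admissibility for a normal mean to the recurrence of a diffusion, and Johnstone [17] developed a Poisson analogue. For the cross-entropy loss, dominating predictors are known in normal [11, 19] and Poisson [20] models, and asymptotically in smooth parametric models [21]. Admissibility in the normal case is treated in [3].

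The closest general result is due to Eaton [9]. He showed that recurrence of a Markov chain built from an improper prior is *sufficient* for almost admissibility in a class of decision problems. Hobert and Robert [16] moved this chain to the sample space. Our chain is defined for every learner, with no prior. We obtain both directions of the criterion, for every number of tasks outside one borderline case.

Several of our tools are borrowed. The tilt is a Doob transform, and its analysis uses the functional of Donsker and Varadhan [7]. The converse combines the reweighted priors of Blyth [1] and Eaton [9] with an argument in the style of Nash [22]. Lemma 2 is a form of Stein's necessary condition for admissibility [25]. The gate uses the identity for geometric ensembles in [15], and it builds up a budget before taking risks, as in conservative bandits [27]. Lemma 3 applies the Prod algorithm [5] to a benchmark similar to that of partial monitoring [24]. Chains of learners trained on one another's output also appear in iterated learning [12].

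## 3 Definitions

Let $\mathcal Z$ be a standard Borel space of examples with a reference probability measure $\lambda$. Densities, integrals and "a.e." refer to $\lambda$ and its powers. A *task* is a strictly positive density $P$ from a given, measurably indexed family $\mathcal M$. It supplies a training set $X\in\mathcal X=\mathcal Z^n$ of $n$ independent examples and an independent test example $Z$. Different tasks are sampled independently, and $n\ge1$ is fixed.

We fix a measurable single-task learner $A$, which maps a training set $x$ to a strictly positive density $A(\cdot\mid x)$. An $m$-task learner $B$ maps $\mathbf x=(x_1,\dots,x_m)$ to densities $B_1,\dots,B_m$. Its excess cross-entropy on task $t$ and its average excess are
$$
\Delta_t(P_1,\dots,P_m;B)=\mathbb E\log\frac{A(Z_t\mid X_t)}{B_t(Z_t\mid\mathbf X)},\qquad \Delta=\frac1m\sum_{t=1}^m\Delta_t .
$$

**Definition 1 (Safety).** The worst-case negative sharing of $B$ is $N(B)=\sup_{\mathcal M^m}\max\{\Delta,0\}$. The learner $B$ is

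- *safe* if $N(B)=0$;
- *individually safe* if $\Delta_t\le0$ on $\mathcal M^m$ for every $t$;
- *directed* if each $B_t$ depends only on $X_1,\dots,X_t$;
- *trivial* if $B_t(z\mid\mathbf x)=A(z\mid x_t)$ a.e. for every $t$.

The learner $A$ is *admissible* if every safe one-task learner is trivial.

**Remark 1.** The first two notions are the average and individual notions of [28], taken in expectation and with zero slack. Supervised learning with a known common input distribution is included by letting $z$ be an input-label pair. Replacing a predicted joint density by its conditional label distribution can only reduce the excess loss. Hence all the results also hold for learners that predict only labels.

An *environment* $\nu$ is a probability distribution on $\mathcal M$. For an environment, or any nonzero finite measure $M$ on $\mathcal M$, put
$$
p_M(x)=\int P^{\otimes n}(x)\,dM,\qquad p_M^+(x,z)=\int P^{\otimes n}(x)P(z)\,dM,\qquad A_M=p_M^+/p_M .
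$$
Thus $A_\nu$ is the Bayesian learner with prior $\nu$. We call $A$ a *limit of Bayesian learners* if $A_{\nu_j}\to A$ a.e. for some sequence of environments.

**Definition 2 (Learnable Gain).** The *gain* $G_\nu(B)$ is the mean of $-\Delta$ when the tasks are drawn independently from $\nu$. The *regret* of $A$ and the *learnable gain* are
$$
R(\nu)=\iint p_\nu^+\log\frac{A_\nu}{A},\qquad
W(\nu)=\lim_{\eta\downarrow0}\ \inf\{R(\mu):\|p_\mu-p_\nu\|_1\le\eta\}.
$$

**Remark 2.** In an environment $\mu$, the conditional density of $Z_t$ given all the training sets is $A_\mu(\cdot\mid X_t)$. So no learner gains more than $R(\mu)$ on any task. Consequently no learner, safe or not, can guarantee more than $W(\nu)$ over the environments whose training sets look like those of $\nu$.

**Definition 3 (Self-Training Chain).** Let $x^{i,z}$ be $x$ with its $i$th example replaced by $z$. One step of *self-training* draws $z\sim A(\cdot\mid x)$ and a uniform index $i$, and moves from $x$ to $x^{i,z}$. Let $T$ be this Markov kernel, and let $q_s=e^{s(T-I)}$ be its transition kernel when steps occur at rate one. The *escape exponent* of $A$ is
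$$
d=\sup\Big\{a\ge0:\ \int_E q_s(x,E)\,dx=O(s^{-a})\text{ as }s\to\infty,\text{ for some }E\text{ of positive measure}\Big\}.
$$

**Remark 3.** The exponent depends only on $A$. It involves neither the family $\mathcal M$ nor a second task.

## 4 Two Safe Learners

This section gives two constructions. The first produces a safe improvement, which may be small. The second enlarges any such improvement.

### 4.1 The Tilted Learner

Fix a number of tasks $k$ and a set $E\subseteq\mathcal X$. Let $T_t$ apply one step of self-training to the $t$th training set, and let $\bar T=\frac1k\sum_tT_t$. Define
$$
\Gamma=\sum_{j\ge0}\bar T^j\mathbf 1_{E^k},\qquad h=2-e^{-\Gamma}\in[1,2].
$$
Here $\Gamma(\mathbf x)$ is the expected number of steps at which all $k$ training sets lie in $E$. The *tilted learner* is
$$
K_t(z\mid\mathbf x)=\frac{A(z\mid x_t)}{T_th(\mathbf x)}\cdot\frac1n\sum_{i=1}^n h(x_1,\dots,x_t^{i,z},\dots,x_k).\tag{1}
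$$

### 4.2 The Gated Learner

Let $K$ be any safe $k$-task learner. Define its geometric mean with $A$, and their disagreement, by
$$
K_t'\propto\sqrt{K_tA},\qquad \Psi(\mathbf x)=-\sum_{t=1}^k\log\int\sqrt{K_t(z\mid\mathbf x)A(z\mid x_t)}\,dz\ \ge0 .
$$
Let $B$ be any $m'$-task learner with $N(B)<\infty$, and let $m=k\ell+m'$. The *gated learner* $\widetilde B$ divides the first $k\ell$ tasks into $\ell$ blocks and runs $K'$ on each block. Let $S$ be the sum of $\Psi$ over the blocks. The learner runs $B$ on the remaining $m'$ tasks alone and predicts
$$
\alpha B_t+(1-\alpha)A,\qquad \alpha=\min\Big\{1,\frac{S}{m'N(B)}\Big\},\tag{2}
$$
with $\alpha=1$ if $N(B)=0$. As in [28], the gate is a convex combination of a shared part and a private part. Here its weight is set by the gain already secured on the first blocks.

## 5 Analyses

This section states the results. All proofs are in the appendix.

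### 5.1 Preliminary

**Assumption 1.** For every $r\ge1$,
$$
\sup_{P\in\mathcal M}\mathbb E_P\Big[\log_+^r\frac{P(Z)}{A(Z\mid X)}\Big]<\infty .
$$

This plays the role of the bounded-risk condition in [2]. Since $\mathbb E\log_+(B_t/P_t)\le1$, it also makes every $\Delta_t$ well defined and bounded below. It is in force throughout, except in Theorem 2.

### 5.2 Analysis on the Attainable Gain

**Theorem 1.** Suppose that a nontrivial safe $k$-task learner $K$ exists.

1. The gated learner is safe. For an environment $\nu$, let $v=\mathbb E_\nu\min\{\Psi,1\}>0$. If $\ell v\ge2m'N(B)$, then
$$
G_\nu(\widetilde B)\ge\frac{m'}{m}\big(1-e^{-\ell v/8}\big)G_\nu(B).
$$
2. For every sequence of $m$-task learners $B^m$ with $N(B^m)\to0$, there are safe learners $\widetilde B^m$ such that $\liminf_mG_\nu(\widetilde B^m)\ge\liminf_mG_\nu(B^m)$ for all $\nu$.
3. There is a single sequence of safe learners with $\liminf_mG_\nu(\widetilde B^m)\ge W(\nu)$ for all $\nu$.

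**Remark 4.** The size of the initial improvement affects how many tasks are needed, but it does not affect the limiting gain. It remains to decide whether an initial improvement exists.

### 5.3 Analysis on the Existence of Safe Sharing

**Theorem 2.** If $kd>1$, then for a suitable $E$ the tilted learner satisfies $\Delta(P_1,\dots,P_k;K)<0$ for all strictly positive densities $P_1,\dots,P_k$, whether or not they belong to $\mathcal M$.

**Theorem 3.**

1. If $A$ is not a limit of Bayesian learners, then $A$ is inadmissible.
2. If $A$ is a limit of Bayesian learners and $kd<1$, then every safe $k$-task learner is trivial.

Theorems 1–3 together give our main result.

**Corollary 1.** If $A$ is a limit of Bayesian learners and $d=0$, then every safe learner is trivial, for every number of tasks. In every other case, nontrivial safe learners exist, and one sequence of safe learners attains the learnable gain $W(\nu)$ in all environments.

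**Remark 5.** For a limit of Bayesian learners with $d>0$, the least number of tasks that permits safe sharing is $\lfloor1/d\rfloor+1$ unless $1/d$ is a positive integer. In that case it is $1/d$ or $1/d+1$, and our results do not decide which. Corollary 1 needs Assumption 1 only for $r=2$, because the proof of Theorem 3 can then be run with $\theta=1/2$.

### 5.4 Analysis on Individual Safety and Directed Sharing

**Theorem 4.**

1. In any environment, an individually safe learner gains no more than some safe one-task learner does. If $A$ is admissible, every individually safe learner is trivial.
2. If $A$ is admissible, every safe directed learner is trivial. If $A$ is inadmissible, the learners in Theorem 1(3) can be chosen to be directed.

**Remark 6.** Yue et al. distinguish negative sharing from negative transfer on the ground that transfer has a direction. Theorem 4 shows that this distinction changes what is possible. For an admissible learner with $d>0$, safe directed transfer gains nothing, while safe undirected sharing attains $W(\nu)$.

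## 6 Examples

### 6.1 Deep Classifiers

Consider finitely many labels and an arbitrary input space. Let $\mathcal M$ contain all strictly positive conditional label distributions, and let $A$ be any classifier with bounded logits. Then $P/A$ is bounded, so Assumption 1 holds. Since $A$ is bounded below, $q_s(x,E)\ge c\lambda^n(E)$ for $s\ge1$, and so $d=0$. Safe sharing is therefore possible exactly when $A$ is not a limit of Bayesian learners.

For instance, suppose that the trained network depends, with positive probability, on the order of its examples. Training in another fixed order has the same risk, so it gives a nontrivial safe $K$ with $k=1$. The gate (2) then needs only the disagreement between two training runs.

If $n\ge2$ and all tasks equal $P_0$, then $W(\nu)=R(\nu)$, which is the entire excess loss of $A$ over $P_0$. To see this, let $p_\mu\to p_\nu$ and write $e=P-P_0$. For every $j\ge1$,
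$$
\Big\|\int e^{\otimes j}d\mu\Big\|_2^2=\iint\langle e,e'\rangle^j\,d\mu\,d\mu .
$$
This tends to zero for $j=2$, and hence for every $j$ because $e$ is bounded. Thus $p_\mu^+\to p_\nu^+$, and Lemma 1(b) gives $\liminf R(\mu)\ge R(\nu)$.

### 6.2 Heavy-Tailed Location Families

Let $n=1$, let the tasks be the translates of a symmetric stable density of index $\beta\in(0,2]$ on $\mathbb R$, and let $A$ be the flat-prior predictor. Assumption 1 holds by translation invariance and the tails of stable densities. Self-training is a stable random walk, so $d=1/\beta$. Three tasks suffice for normal noise, in agreement with [11, 19]. Two tasks suffice for Cauchy noise, and $A$ is itself inadmissible when $\beta<1$.

### 6.3 Counts

Let $n=1$, let the tasks be the Poisson distributions with mean $\vartheta>0$, and let $A$ use the improper prior $\vartheta^{a-1}d\vartheta$ with $a>0$. Stirling's formula verifies Assumption 1. Self-training is a branching process with immigration, whose one-step generating function is $(2-y)^{-(x+a)}$. It goes from $0$ to $0$ in $j$ steps with probability $(j+1)^{-a}$, so $d=a$. This recovers the domination threshold in [20], and it shows that the required number of tasks can be any positive integer.

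## 7 Conclusion

Under the cross-entropy loss, exact safety either forbids sharing or costs nothing in the limit of many tasks. It forbids sharing precisely when the single-task learner is a limit of Bayesian learners whose self-training chain has no polynomial escape. The borderline case $kd=1$, other losses and unknown task-specific input distributions remain open. So does an efficient version of the learner in Theorem 1(3).

## Appendix A: Proofs

### A.1 Auxiliary Results

We use Fan's minimax theorem [10] in the following form. Let $U$ be compact and convex, and let $V$ be convex. If $f:U\times V\to\mathbb R$ is convex and lower semicontinuous in its first argument and affine in its second, then $\min_U\sup_Vf=\sup_V\min_Uf$.

For a function $u(x,z)$ with $|u|\le b$, let $A^u\propto Ae^u$. These functions form a weakly compact convex subset of $L^2(\lambda^{n+1})$. For a finite measure $M$ on $\mathcal M$, the quantity
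$$
\Delta(M;A^u):=\int\Delta(P;A^u)\,dM=\int p_M\log\Big(\int Ae^u\,dz\Big)dx-\iint p_M^+u
$$
is convex and norm-continuous in $u$. It is therefore weakly lower semicontinuous. Define
$$
R_b(M)=-\min_{|u|\le b}\Delta(M;A^u),\qquad H(M)=\big\|\sqrt{p_M^+}-\sqrt{p_MA}\big\|_2^2 .
$$
Both are homogeneous of degree one in $M$. We write $|M|$ for the total mass.

**Lemma 1.**

(a) $H(M)\le4R_1(M)$.

(b) $R_b(\mu)\to R(\mu)$ as $b\to\infty$, uniformly over environments.

(c) For every $\theta\in(0,1)$ there is a constant $C$ with $R(\mu)\le CH(\mu)^\theta$ for all environments.

*Proof.* By homogeneity it suffices to consider an environment $\mu$. Let $\rho=A_\mu/A$, and let $\mathbb E_*$ denote integration against $p_\mu A$. Then $\mathbb E_*\rho=1$ and $H(\mu)=\mathbb E_*(\sqrt\rho-1)^2$. From $\log y\le y-1$ we get
$$
-\Delta(\mu;A^u)\ge\mathbb E_*[\rho u-e^u+1].\tag{3}
$$
The ratio $\rho$ is the posterior mean of $P(z)/A(z\mid x)$ given $x$, and $y\log_+^ry$ is convex. Jensen's inequality and Assumption 1 give $\mathbb E_*[\rho\log_+^r\rho]\le C_r$, uniformly in $\mu$.

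(a) Take $u=(\rho-1)/(2\rho+2)$ and use $e^u\le1+u+u^2$. The integrand in (3) is at least $(\rho-1)^2/(4\rho+4)$, which is at least $(\sqrt\rho-1)^2/4$.

(b) Let $u$ be $\log\rho$ clipped to $[-b,b]$. Then $e^u\le\rho+e^{-b}$ and $u\ge\log\rho-b^{-1}\log_+^2\rho$. Hence $R-C_2/b-e^{-b}\le R_b\le R$.

(c) We have
$$
R(\mu)=\mathbb E_*[\rho\log\rho-\rho+1]\le C\,\mathbb E_*[(1+\log_+\rho)(\sqrt\rho-1)^2].
$$
Apply Hölder's inequality with the weight $(\sqrt\rho-1)^2\le\max\{1,\rho\}$, and use the moment bound for $r=1/(1-\theta)$. ∎

**Lemma 2.** Let $A$ be admissible and let $P_0\in\mathcal M$. There are finite measures $M_j\ge\delta_{P_0}$ with $H(M_j)\to0$.

*Proof.* Apply the minimax theorem to $\Delta(\delta_{P_0}+M;A^u)$, over $|u|\le1$ and finitely supported measures $M$. If $A^u$ is not safe, the supremum over $M$ is infinite. If $A^u$ is safe, it equals $A$ a.e., and the supremum is zero. Therefore $\inf_MR_1(\delta_{P_0}+M)=0$, and Lemma 1(a) applies. ∎

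**Lemma 3.** There are directed learners $B^m$ with $N(B^m)\to0$ and $\liminf_mG_\nu(B^m)\ge W(\nu)$ for every $\nu$.

*Proof.* Fix $\nu$ and $\gamma<\gamma'<W(\nu)$. By Lemma 1(b), there are $b$ and $\eta>0$ such that $R_b(\mu)\ge\gamma'$ whenever $\|p_\mu-p_\nu\|_1\le\eta$. Put $L=|\gamma'|/\eta$. Over $|u|\le b$ and $\psi:\mathcal X\to[-1,1]$, the minimum of
$$
\Delta(\mu;A^u)-L\int(p_\mu-p_\nu)\psi
$$
equals $-R_b(\mu)-L\|p_\mu-p_\nu\|_1$, which is at most $-\gamma'$ for every $\mu$. By the minimax theorem, one pair $(u,\psi)$ achieves this bound for all $\mu$. The bounded function $\phi=L(\psi-\mathbb E_\nu\psi)-\gamma'$ then satisfies
$$
\Delta(P;A^u)\le\mathbb E_P\phi(X)\ \text{ for all }P\in\mathcal M,\qquad \mathbb E_\nu\phi<-\gamma.\tag{4}
$$
The last condition defines an open set of densities $p_\nu$ in the separable space $L^1$. Take a countable subcover for each rational $\gamma$. This gives a sequence $(u_i,\phi_i)$ that satisfies the first part of (4) and has $\inf_i\mathbb E_\nu\phi_i\le-W(\nu)$ for every $\nu$. Add the pair $u_0=\phi_0=0$.

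With $m$ tasks, use the indices $i\le m$ for which $\sup|\phi_i|\le\sqrt m/2$. Define
$$
w_{t,i}=\prod_{r<t}\Big(1-\frac{\phi_i(X_r)}{\sqrt m}\Big),\qquad \Omega_t=\sum_iw_{t,i},\qquad B_t^m=\sum_i\frac{w_{t,i}}{\Omega_t}A^{u_i}(\cdot\mid X_t).
$$
The weights are independent of $(X_t,Z_t)$. Convexity of the loss and (4) give
$$
\Delta_t\le\sqrt m\,\mathbb E[1-\Omega_{t+1}/\Omega_t]\le-\sqrt m\,\mathbb E\log(\Omega_{t+1}/\Omega_t).
$$
Summing over $t$, we obtain for each index $i$ in use
$$
\Delta\le m^{-1/2}\big(\log(m+1)-\mathbb E\log w_{m+1,i}\big).
$$
The choice $i=0$ shows that $N(B^m)\to0$. For fixed $i$, the right side tends to $\mathbb E_\nu\phi_i$ in the environment $\nu$. This proves the claim about the gain. ∎

### A.2 Proof of Theorem 1

By the definition of $K'$,
$$
\sum_t\log\frac{A}{K_t'}=\frac12\sum_t\log\frac{A}{K_t}-\Psi .
$$
Since $K$ is safe, for all tasks we have
$$
\sum_{t=1}^k\Delta_t(P_1,\dots,P_k;K')\le-\mathbb E\Psi.\tag{5}
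$$
Since $K$ is nontrivial, $\Psi>0$ on a set of positive measure. All task densities are positive, so $v>0$ for every $\nu$.

(1) The gate $\alpha$ is independent of the last $m'$ tasks. By (5) and convexity of the loss,
$$
m\,\Delta(\widetilde B)\le-\mathbb ES+m'\Delta(B)\,\mathbb E\alpha\le\mathbb E[\alpha m'N(B)-S]\le0 .
$$
Thus $\widetilde B$ is safe. The first inequality also gives $G_\nu(\widetilde B)\ge\frac{m'}mG_\nu(B)\,\mathbb E_\nu\alpha$. If $\ell v\ge2m'N(B)$, the Chernoff bound for the independent variables $\min\{\Psi,1\}$ yields
$$
\Pr(\alpha<1)\le\Pr(S<\ell v/2)\le e^{-\ell v/8}.
$$
This proves the bound when $G_\nu(B)\ge0$. Otherwise it follows from safety.

(2) Put $\varepsilon_m=1/m+\sup_{j\ge m/2}N(B^j)$ and $\ell=\lceil m\sqrt{\varepsilon_m}\rceil$. Apply part 1 to $B^{m-k\ell}$, and use $A$ for the finitely many $m$ with $k\ell>m/2$. We have $\ell\to\infty$, $\ell/m\to0$ and $m'N(B^{m'})/\ell\to0$. The claim follows for every $\nu$.

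(3) Combine part 2 with Lemma 3. ∎

### A.3 Proof of Theorem 2

Choose $a>1/k$ and a set $E$ of positive measure with $\int_Eq_s(x,E)\,dx=O(s^{-a})$. Together, $k$ independent self-training chains jump at rate $k$ with kernel $\bar T$. Therefore
$$
\int_{E^k}\Gamma=k\int_0^\infty\Big(\int_Eq_s(x,E)\,dx\Big)^kds<\infty .
$$
In particular, $\Gamma$ is finite a.e. on $E^k$. Since $\Gamma=\mathbf 1_{E^k}+\bar T\Gamma$, Jensen's inequality gives
$$
\bar Th\le2-e^{-\bar T\Gamma}\le h,
$$
and the last inequality is strict a.e. on $E^k$.

Now fix any tasks. Let $\mathbf X^{t,i}$ be $\mathbf X$ with the $i$th example of task $t$ replaced by the test example $Z_t$. It has the same distribution as $\mathbf X$. By (1) and concavity of the logarithm,
$$
\Delta_t\le\mathbb E\log T_th(\mathbf X)-\frac1n\sum_i\mathbb E\log h(\mathbf X^{t,i})
=\mathbb E\log\frac{T_th(\mathbf X)}{h(\mathbf X)}\le\mathbb E\Big[\frac{T_th(\mathbf X)}{h(\mathbf X)}-1\Big].
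$$
All the integrands are bounded. Averaging over $t$ gives $\Delta\le\mathbb E[\bar Th/h-1]<0$. ∎

### A.4 Proof of Theorem 3

For part 1, suppose that $A$ is admissible and take $M_j$ from Lemma 2. Then
$$
\iint P_0^{\otimes n}\big(\sqrt{A_{M_j}}-\sqrt A\big)^2\le H(M_j)\to0 .
$$
Since $P_0>0$, a subsequence of $A_{M_j}$ converges to $A$ a.e. Normalizing $M_j$ does not change $A_{M_j}$, so $A$ is a limit of Bayesian learners.

For part 2, suppose that $A_j=A_{\nu_j}\to A$ a.e. and that $K$ is a nontrivial safe $k$-task learner. Fix $\theta\in(0,1)$. We show that $d\ge\theta/k$, which suffices. The idea is that slow escape would produce environments in which $A$ has too little regret to allow the gain of $K'$. Below, the constants $c,C>0$ do not depend on $s$ or $j$.

*Step 1: Safety forces regret.* Choose $c$ so that $F=\{\Psi\ge c\}\subseteq\mathcal X^k$ has positive measure. By (5) and Remark 2, every environment satisfies $c\int_Fp_\mu^{\otimes k}\le kR(\mu)$. Lemma 1(c) and homogeneity then give, for every nonzero finite measure $M$,
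$$
\int_Fp_M^{\otimes k}\le C\,H(M)^\theta|M|^{k-\theta}.\tag{6}
$$

*Step 2: Reversibility.* The density $p_{\nu_j}^+$ is symmetric in its $n+1$ arguments. Writing $x=(z_1,\dots,z_n)$, we get
$$
\frac{p_{\nu_j}(x^{i,z})}{p_{\nu_j}(x)}=\frac{A_j(z\mid x)}{A_j(z_i\mid x^{i,z})}\quad\text{a.e.}
$$
The right side converges a.e. to a finite positive limit. Replacing the examples one at a time shows that the same holds for $p_{\nu_j}(x')/p_{\nu_j}(x)$, for a.e. $(x,x')$. By Fubini's theorem, we may choose $x_0$ so that the measures $M_j=\nu_j/p_{\nu_j}(x_0)$ satisfy
$$
p_j:=p_{M_j}\to Q\quad\text{a.e.},\qquad 0<Q<\infty .
$$
Both $p_jA_j$ and its limit $QA$ are symmetric. Let $T_j$ be the self-training kernel of $A_j$, and let $q_s^j=e^{s(T_j-I)}$. It follows that $T_j$ and $T$ are self-adjoint contractions on $L^2(p_j)$ and $L^2(Q)$, respectively.

By Scheffé's lemma, $A_j(\cdot\mid x)\to A(\cdot\mid x)$ in $L^1$ for a.e. $x$. Hence, if uniformly bounded functions satisfy $f_j\to f$ a.e., then $T_jf_j\to Tf$ a.e. Iterating and summing the Poisson series gives, for every $s$ and $E$,
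$$
q^j_s(\cdot,E)\to q_s(\cdot,E)\quad\text{a.e.}\tag{7}
$$

*Step 3: Choice of $E$.* The event that the examples are replaced in order gives $T^n(x,dx')\ge\kappa(x,x')\,dx'$, for a strictly positive function $\kappa$. For $\varepsilon>0$, consider the set of $x$ such that
$$
\lambda^n\{y:\kappa(x,y)\ge\varepsilon\}\ge\tfrac23,\qquad \lambda^n\{y:\kappa(y,x)\ge\varepsilon\}\ge\tfrac23,\qquad \varepsilon\le Q(x)\le1/\varepsilon .
$$
Its measure tends to one as $\varepsilon\to0$. Any two of its points $x,x'$ satisfy $\int\kappa(x,y)\kappa(y,x')\,dy\ge\varepsilon^2/3$.

Take $\varepsilon$ small. By Egorov's theorem, this set has a subset $E$ on which $p_j\to Q$ uniformly and for which $F\cap E^k$ has measure $2\gamma>0$. Since $q_1\ge e^{-1}T^{2n}/(2n)!$, we have
$$
q_1(x,dx')\ge c\,\mathbf 1_E(x')\,dx'\qquad(x\in E).\tag{8}
$$
Put
$$
a(s)=\int_EQ(x)q_s(x,E)\,dx>0,\qquad a_j(s)=\int_Ep_j(x)q^j_s(x,E)\,dx .
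$$
By (7) and bounded convergence, $a_j(s)\to a(s)$ for each $s$.

*Step 4: A prior with small regret.* Fix $s\ge1$, and let $f_j=q^j_{s+1}(\cdot,E)$ and $f=q_{s+1}(\cdot,E)$. Apply the spectral theorem to the nonnegative operator $I-T_j$, using $\xi e^{-s\xi}\le1/s$. This gives
$$
\int p_jf_j^2=a_j(2s+2)\le a_j(s),\qquad \langle f_j,(I-T_j)f_j\rangle_{p_j}\le a_j(s)/s .
$$
Also $a_j(2s+2)\to a(2s+2)=\int Qf^2$. Scheffé's lemma therefore shows that $p_jf_j^2\to Qf^2$ in $L^1$. The function $x\mapsto\int(\sqrt{A_j}-\sqrt A)^2dz$ is bounded by $2$ and tends to zero a.e. Consequently
$$
e_j:=\iint p_jf_j^2\big(\sqrt{A_j}-\sqrt A\big)^2\to0 .
$$

The Efron–Stein inequality states that $\operatorname{Var}_Pf_j(X)\le\frac12\sum_i\mathbb E_P(f_j(X)-f_j(X^{i,Z}))^2$. Integrating it against $M_j$ gives
$$
V_j:=\int\operatorname{Var}_Pf_j(X)\,dM_j\le n\langle f_j,(I-T_j)f_j\rangle_{p_j}\le n\,a_j(s)/s .
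$$

Define $w(P)=\mathbb E_Pf_j(X)$ and $M'=w^2M_j$. By Jensen's inequality, $|M'|\le\int p_jf_j^2\le a_j(s)$. For fixed $x$, the triangle inequality in $L^2(P^{\otimes n}(x)\,dM_j)$ gives
$$
\big(\sqrt{p_{M'}(x)}-f_j(x)\sqrt{p_j(x)}\big)^2\le\int(w(P)-f_j(x))^2P^{\otimes n}(x)\,dM_j .
$$
The same argument applies with the additional factor $P(z)$. Integrating these two inequalities yields
$$
\big\|\sqrt{p_{M'}}-f_j\sqrt{p_j}\big\|_2^2\le V_j,\qquad \big\|\sqrt{p_{M'}^+}-f_j\sqrt{p_jA_j}\big\|_2^2\le V_j .\tag{9}
$$
Another triangle inequality gives $\sqrt{H(M')}\le2\sqrt{V_j}+\sqrt{e_j}$. Thus, for all sufficiently large $j$,
$$
|M'|\le2a(s),\qquad V_j\le Ca(s)/s,\qquad H(M')\le Ca(s)/s.\tag{10}
$$

*Step 5: This prior gives enough mass to $F$.* By (8) and the bounds on $Q$, there is a constant $c_0>0$ such that $f\sqrt Q\ge3c_0a(s)$ on $E$. By (7), for large $j$ we have $f_j\sqrt{p_j}\ge2c_0a(s)$ on $E$, outside a set of measure at most $\gamma/(2k)$. By (9), (10) and Chebyshev's inequality,
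$$
\lambda^n\big\{|\sqrt{p_{M'}}-f_j\sqrt{p_j}|>c_0a(s)\big\}\le\frac{C}{s\,a(s)} .
$$
Choose $C_0$ so that the right side is at most $\gamma/(2k)$ whenever $s\,a(s)\ge C_0$. For such $s$, we have $p_{M'}\ge c_0^2a(s)^2$ on $E$, outside a set of measure at most $\gamma/k$. A union bound over the $k$ coordinates gives
$$
\int_Fp_{M'}^{\otimes k}\ge\gamma\,(c_0a(s))^{2k}.
$$
Combining this with (6) and (10) yields $a(s)^{2k}\le Ca(s)^ks^{-\theta}$, that is, $a(s)\le Cs^{-\theta/k}$.

The same bound is immediate when $s\,a(s)<C_0$. Since $Q\ge\varepsilon$ on $E$, we conclude that $\int_Eq_s(x,E)\,dx=O(s^{-\theta/k})$. Hence $d\ge\theta/k$. ∎

### A.5 Proof of Theorem 4

(1) Suppose that $\Delta_t\le0$ on $\mathcal M^m$. Fix $\nu$, and let $\bar B_t(\cdot\mid x_t)$ be the average of $B_t$ over the other training sets, drawn independently from $p_\nu$. By Jensen's inequality, for every $P\in\mathcal M$,
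$$
\Delta(P;\bar B_t)\le\mathbb E\,\Delta_t(P_1,\dots,P,\dots,P_m;B)\le0,
$$
where the other tasks are drawn from $\nu$. So $\bar B_t$ is safe, and under $\nu$ it gains at least as much as $B$ does on task $t$. Choosing the task with the largest gain proves the first claim.

If $A$ is admissible, then $\bar B_t=A$ a.e., and both inequalities are equalities. Strict concavity of the logarithm and positivity of the densities imply that $B_t=A$ a.e.

(2) Let $A$ be admissible, and let $B$ be safe and directed. The measures in Lemma 2 have mass at least one. Normalizing them and applying Lemma 1(c) shows that $\inf_\mu R(\mu)=0$.

Fix the first $t$ tasks and draw the others from $\mu$. The later tasks do not affect $\Delta_1,\dots,\Delta_t$, and each gains at most $R(\mu)$. Safety therefore gives $\sum_{i\le t}\Delta_i\le(m-t)R(\mu)$. Taking the infimum over $\mu$ yields $\sum_{i\le t}\Delta_i\le0$ for every $t$.

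If $B_1,\dots,B_{t-1}$ equal $A$ a.e., it follows that $\Delta_t\le0$ on $\mathcal M^m$. The argument for part 1 then shows that $B_t=A$ a.e. By induction, $B$ is trivial.

If $A$ is inadmissible, take $k=1$ in Section 4.2. The gate reads only earlier tasks and the learners of Lemma 3 are directed, so the resulting safe learners are directed. ∎
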